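# The Cost of Dropping Missing at Random: Sharp Rates for the Slope of a Linear Model with Logistic Nonresponse

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Tang, Zhao and Zhu (2018) estimate the slope of a linear model at the root-$n$ rate. They assume independent errors of unknown law, a logistic response probability, and missingness at random. We determine what survives when the last assumption is dropped, so that the response may enter the logistic index and no instrument is available. We work in fixed dimension with bounded coefficients. The error densities are uniformly bounded and put at least half their mass on a fixed interval. The covariates have an exponential moment and a density bounded below on a ball.

The slope is then identified, and a minimum distance estimator is root-$n$ consistent at each fixed parameter. The minimax risk, however, is of exact order $n^{-1/6}$. It improves to $n^{-1/4}$ if the sign of the response's coefficient in the index is known. More precisely, when the sign is unknown and the total effect of the covariates on the index has size $s\le1$, the sharp rate is $n^{-1/2}+\min(s,n^{-1/2}s^{-2})$. One estimator attains it for every $s$, with no moment or smoothness condition on the errors. We also obtain sharp limits for variable selection and confidence sets.

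**Keywords:** heavy tails; identifiability; minimax lower bound; minimum distance; nonignorable nonresponse; variable selection

## 1 Introduction

Regression with incomplete responses is usually analysed under the assumption that they are missing at random (MAR). Tang et al. (2018) treated the linear model with errors that are independent of the covariates and have an unknown, possibly heavy-tailed law. They combined composite quantile regression (Zou & Yuan, 2008), imputation and a logistic propensity score, and obtained root-$n$ estimators and oracle variable selection.

Under MAR, the propensity model is not needed for that rate. Their Proposition 1 reaches it with the complete cases alone, and complete-case versions of efficient estimators remain efficient (Müller & Schick, 2017). The assumptions of Tang et al. therefore contain some slack. We ask whether independent errors and a logistic propensity are together strong enough to make MAR unnecessary, and at what price.

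There are three main lines of work on this kind of question.

- The first uses an instrument, that is, a covariate excluded from the response mechanism (Wang et al., 2014). Bücker (2026) studies weak instruments.
- The second leaves the selection bias unspecified. It gives bounds on the slope (Honoré & Hu, 2020), or identifies the slope through nonlinearity of the selection probability (Kim & Lee, 2025).
- The third specifies the error law. Miao et al. (2016) established identifiability results for normal errors and certain mixtures. Such models can have singular information, which produces rates like $n^{-1/6}$ for the selection parameter (Lee & Chesher, 1986; Rotnitzky et al., 2000).

The closest work is Song (2026). For normal errors and a probit link, Song proved that the minimax rate for the slope is $n^{-1/3}$, whether or not the direction of selection is known. That paper also gives an upper bound that depends on the strength of selection, without a matching lower bound across regimes. We know of no sharp rate when the error law is unknown.

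We obtain such rates for the logistic link. The minimax rate is $n^{-1/6}$, and knowing the direction of selection improves it to $n^{-1/4}$. Our upper and lower bounds match at every size $s\in[0,1]$ of the covariate effect on selection. As in Song (2026), the proof pairs an inverse inequality with explicit close alternatives. The two models are not nested, and Song's cumulant argument is unavailable here. Our inverse inequality uses two directional derivatives to eliminate the unknown densities. Our alternatives are two regressions with opposite slopes whose observed laws agree to second order.

Section 2 gives the model, the estimator and the main results. Section 3 constructs the least favourable examples, and Section 4 concludes. The proofs are in the Supporting Information at the end.

## 2 Methodology

### 2.1 Preliminaries

We observe $n$ independent copies $(x_i,\delta_i,\delta_iy_i)$ of $(x,\delta,\delta y)$, where $x\in\mathbb R^d$ and

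$$y=x^T\beta+\varepsilon,\qquad \Pr(\delta=1\mid x,y)=\sigma(L),\qquad L=\gamma_0+\gamma_1^Tx+\gamma_2y. \tag{2.1}$$

Here $\sigma(z)=1/(1+e^{-z})$, and $\varepsilon$ is independent of $x$ with density $f$. Any intercept is absorbed in $f$. The model of Tang et al. (2018) is the case $\gamma_2=0$.

Write $\theta=(\beta,\gamma,f)$. Given $x$, an observed response has subdensity

$$q_\theta(x,y)=\sigma(L)f(y-x^T\beta).$$

Fix $M\ge3$ and let

$$\Theta=\Big\{\theta:\ \|\beta\|\le M,\ \|\gamma\|\le M,\ f\le M,\ \int_{-M}^Mf\ge\tfrac12\Big\}.$$

Every bounded density, including the Cauchy, is allowed for some $M$. Let $\Theta^+$ be the subset with $\gamma_2\ge0$, and let $\Theta^0$ be the MAR subset with $\gamma_2=0$. The case $\gamma_2\le0$ reduces to $\Theta^+$ on replacing $y$ by $-y$.

The difficulty of the problem is governed by

$$g=g(\theta)=\gamma_1+\gamma_2\beta,$$

which is the gradient of $L$ in $x$ when the error is held fixed. This vector also appears in the identifiability conditions of Miao et al. (2016). Put $\Theta(s)=\{\theta\in\Theta:s\le\|g\|\le2s\}$.

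Let $B$ be the open unit ball in $\mathbb R^d$. We use one design assumption for the upper bounds and another for the lower bounds.

**A1.** For some $\rho>0$, $\Pr(x\in S)\ge\rho\,\mathrm{Leb}(S)$ for every Borel set $S\subset B$.

**A2.** The first coordinate of $x$ satisfies $E\exp(2|x^{(1)}|)<\infty$.

Every nondegenerate normal design satisfies both. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $M$ and the constants in whichever of A1 and A2 is assumed.

### 2.2 Minimum distance estimation

Let $\|w\|_j^2=\sum_{|\alpha|\le j}\int|\partial^\alpha w|^2$, and put $m=2d+1$. For finite signed measures $U$ on $\mathbb R^{d+1}$ and $V$ on $\mathbb R^d$, define

$$\|U\|_*=\sup\Big\{\Big|\int w\,dU\Big|:w\in C_c^\infty(B\times\mathbb R),\ \|w\|_m\le1\Big\},$$

$$\|V\|_\circ=\sup\Big\{\Big|\int\phi\,dV\Big|:\phi\in C_c^\infty(B),\ \|\phi\|_d\le1\Big\}.$$

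Let $Q_\theta$ be the measure on $B\times\mathbb R$ with density $q_\theta$. The following inverse inequality is the main step.

**PROPOSITION 1**—Let $\theta=(\beta,\gamma,f)$ and $\bar\theta=(\bar\beta,\bar\gamma,\bar f)$ belong to $\Theta$. Put $\Delta=\|\beta-\bar\beta\|$, $s=\|g(\theta)\|$ and $\eta=\|Q_\theta-Q_{\bar\theta}\|_*$. Then

$$\Delta\lesssim s+\eta,\qquad \Delta s^2\lesssim\eta,\qquad \Delta^3\lesssim\eta. \tag{2.2}$$

If $\gamma_2\bar\gamma_2\ge0$, then also

$$\Delta^2\lesssim\eta. \tag{2.3}$$

Since $M$ is arbitrary, it follows that under A1 the slope is identified among all models (2.1) with bounded error densities.

To estimate $Q_\theta$ without estimating the design density, we use kernel balancing weights (see Hirshberg et al., 2019). Let $\iota_z$ be the unit mass at $z$. Let $(v_1,\dots,v_n)$ minimize the strictly convex quadratic

$$J(v)=\Big\|\sum_iv_i\iota_{x_i}-\mathrm{Leb}|_B\Big\|_\circ^2+\sum_iv_i^2,$$

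and put $\hat Q=\sum_iv_i\delta_i\iota_{(x_i,y_i)}$. Choose $\hat\theta\in\Theta$ such that

$$\|\hat Q-Q_{\hat\theta}\|_*\le\inf_{\theta\in\Theta}\|\hat Q-Q_\theta\|_*+n^{-1/2}. \tag{2.4}$$

For a measurable choice, take the first qualifying point of a fixed sequence whose images are dense in $\{Q_\theta:\theta\in\Theta\}$. Let $\hat\beta$ be the slope of $\hat\theta$. Define $\hat\beta^+$ in the same way with $\Theta^+$ in place of $\Theta$. These estimators use $M$, but not $s$ or the law of $x$.

Given any other estimator $\tilde\beta$, such as one of those of Tang et al. (2018), define its protected version by

$$\check\beta=\begin{cases}\tilde\beta,&\text{if }\|\tilde\beta-\hat\beta\|\le n^{-1/5},\\ \hat\beta,&\text{otherwise.}\end{cases} \tag{2.5}$$

### 2.3 Variable selection

Let $\mathcal A=\{j:\beta_j\ne0\}$, and fix a sequence $\mu_n\in(0,1]$. We say that *selection at level $\mu_n$ is possible* on a parameter class if some rule $\hat{\mathcal A}$ satisfies

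$$\sup\Pr{}_\theta(\hat{\mathcal A}\ne\mathcal A)\to0.$$

The supremum is over the members of the class whose nonzero slopes all have magnitude at least $\mu_n$. The rule may depend on $\mu_n$.

### 2.4 Asymptotic properties

Define

$$r_n(s)=n^{-1/2}+\min\{s,\ n^{-1/2}s^{-2}\},\qquad r_n^+(s)=\min\{r_n(s),\ n^{-1/4}\},$$

with $r_n(0)=n^{-1/2}$.

**THEOREM 1**—(Upper bounds) Under A1, the following hold for every $n$.

a. For all $\theta\in\Theta$, $E_\theta\|\hat\beta-\beta\|\le Cr_n(\|g\|)$.

b. For all $\theta\in\Theta^+$, $E_\theta\|\hat\beta^+-\beta\|\le Cr_n^+(\|g\|)$.

c. For all $\theta\in\Theta^0$, $E_\theta\|\hat\beta-\beta\|\le Cr_n^+(\|g\|)$.

In particular, $\hat\beta$ is root-$n$ consistent at every fixed $\theta\in\Theta$, whether or not MAR holds. The next theorem shows that no estimator achieves this uniformly.

**THEOREM 2**—(Lower bounds) Under A2, for every $n$ and every $s\in[0,1]$,

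$$\inf_{\tilde\beta}\sup_{\theta\in\Theta(s)}E_\theta\|\tilde\beta-\beta\|\ge c\,r_n(s),\qquad \inf_{\tilde\beta}\sup_{\theta\in\Theta(s)\cap\Theta^+}E_\theta\|\tilde\beta-\beta\|\ge c\,r_n^+(s).$$

The infima are over all estimators, including those that know $s$ and the law of $x$. Both bounds remain valid if $f$ is also required to be smooth and log-concave with variance in $[1,3]$.

**COROLLARY 1**—Under A1 and A2, the two minimax risks in Theorem 2 are of exact orders $r_n(s)$ and $r_n^+(s)$. Moreover,

$$\inf_{\tilde\beta}\sup_{\Theta}E_\theta\|\tilde\beta-\beta\|\asymp n^{-1/6},\qquad \inf_{\tilde\beta}\sup_{\Theta^+}E_\theta\|\tilde\beta-\beta\|\asymp n^{-1/4}.$$

The regimes are as follows.

| Size of $s$ | Sign of $\gamma_2$ unknown | Sign of $\gamma_2$ known |
|---|---|---|
| $0\le s\le n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/2}\le s\le n^{-1/4}$ | $s$ | $s$ |
| $n^{-1/4}\le s\le n^{-1/6}$ | $s$ | $n^{-1/4}$ |
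| $n^{-1/6}\le s\le n^{-1/8}$ | $n^{-1/2}s^{-2}$ | $n^{-1/4}$ |
| $n^{-1/8}\le s\le1$ | $n^{-1/2}s^{-2}$ | $n^{-1/2}s^{-2}$ |

When $s$ is small, selection acts almost identically at every $x$ and hardly distorts the slope. When $s$ is large, the distortion can be detected and removed. The hardest cases lie in between.

**THEOREM 3**—Under A1 and A2, the following hold.

a. (Protection.) For every $\tilde\beta$, the estimator (2.5) satisfies $\sup_\Theta E_\theta\|\check\beta-\beta\|\le Cn^{-1/6}$. Along any sequence in $\Theta^0$ for which $\tilde\beta-\beta=O_p(n^{-1/2})$, we have $\Pr(\check\beta=\tilde\beta)\to1$.

b. (Selection.) Selection at level $\mu_n$ is possible on $\Theta$ if and only if $n^{1/6}\mu_n\to\infty$. It is possible on $\Theta^+$ if and only if $n^{1/4}\mu_n\to\infty$.

c. (Confidence sets.) There is a confidence set for $\beta$, constructed from $M$ and $\rho$, with coverage at least $0.9$ throughout $\Theta$. With probability at least $0.9$, its diameter is at most $Cr_n(\|g\|)$, and also at most $Cn^{-1/4}$ if $\theta\in\Theta^0$. Conversely, any set with coverage at least $0.9$ throughout $\Theta^+$ has diameter at least $cn^{-1/4}$ with probability at least $1/2$ at some $\theta\in\Theta^0$, which may depend on $n$.

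By part (a), any root-$n$ procedure designed for MAR can be made minimax rate optimal on $\Theta$. It keeps its limit law and any oracle property under MAR. Part (c) shows that the same protection for confidence sets has a cost even when MAR is true.

## 3 Least favourable examples

The examples involve only the first covariate, which we write as $x$ in this section. The coefficients of all other covariates are zero. For $s,\nu\in(0,1]$, put

$$a=\nu^{-2},\qquad \kappa=2a+1,\qquad t=\frac{s}{\kappa\nu}\in\Big[\frac{s\nu}3,\frac{s\nu}2\Big],\qquad \alpha_0=\log\frac a{a+1}.$$

With $\mathrm B$ the beta function, define the densities

$$f_+(e)=\frac{\nu\,\sigma(\nu e)^a\sigma(-\nu e)^{a+1}}{\mathrm B(a,a+1)},\qquad f_0(e)=\frac{\nu\,\{\sigma(\nu e)\sigma(-\nu e)\}^{a+1}}{\mathrm B(a+1,a+1)}.$$

Consider three parameter points.

| Point | Slope | Index $L$ | Error density |
|---|---|---|---|
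| $\theta_+$ | $t$ | $sx+\nu y$ | $f_+(e)$ |
| $\theta_0$ | $0$ | $\alpha_0+sx$ | $f_0(e)$ |
| $\theta_-$ | $-t$ | $sx-\nu y$ | $f_+(-e)$ |

The middle point satisfies MAR. Let $H$ denote the Hellinger distance between the laws of one observation, normalized so that $H^2=\int(\sqrt p-\sqrt{\bar p})^2$.

**PROPOSITION 2**—The three points belong to $\Theta(s)$. Their error densities are smooth and log-concave with variances in $[1,3]$. Under A2,

$$H(\theta_+,\theta_-)\le Cs^3\nu,\qquad H(\theta_+,\theta_0)\le Cs^2\nu(s+\nu).$$

**REMARK 1**—The case $\nu=1$ is especially simple. Under $\theta_+$, the slope is $t$, the index is $3tx+y$, and the error is the minimum of two independent standard logistic variables. Under $\theta_-$, the slope is $-t$, the index is $3tx-y$, and the error is their maximum. The two observed laws are $O(t^3)$ apart. Thus the $n^{-1/6}$ lower bound holds even when the error law is known to be one of two fixed distributions.

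**REMARK 2**—A1 cannot be replaced by a full-rank condition on the design. Let $x$ take the values $-1,0,1$, and write $\mathrm{ch}(z)=\cosh(z/2)$. Take slope $t$, index $3tx+y$, and

$$f(e)\propto\frac{\exp(-e/2)}{\mathrm{ch}(e-2t)\,\mathrm{ch}(e)\,\mathrm{ch}(e+2t)}.$$

Then

$$q(x,y)\propto\frac{\exp(2tx)}{\mathrm{ch}(y+3tx)\,\mathrm{ch}(y-tx-2t)\,\mathrm{ch}(y-tx)\,\mathrm{ch}(y-tx+2t)}.$$

The four shifts of $y$ are $\pm t,\pm3t$ when $x=\pm1$, and $0,0,\pm2t$ when $x=0$. Hence $q$ is even in $y$ at all three design points. The model with slope $-t$, index $3tx-y$ and error density $f(-e)$ has subdensity $q(x,-y)$, so it gives exactly the same observed law. For small $t$, both models belong to $\Theta$.

## 4 Conclusions

In the model of Tang et al. (2018), with the bounds defining $\Theta$ and under A1 and A2, MAR is not needed to identify the slope or to estimate it at the pointwise root-$n$ rate. Dropping it does reduce the best uniform rate, to exactly $n^{-1/6}$, or to $n^{-1/4}$ if the direction of selection is known. Finite mixtures show a similar gap between pointwise and minimax rates (Heinrich & Kahn, 2018).

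The results concern rates in fixed dimension. We have not optimized constants or studied the computation of (2.4). Both bounds use the identity $\sigma(z)=e^z\sigma(-z)$, so other links may have other exponents. The same identity underlies the nonidentifiability examples of Wang et al. (2014) and Miao et al. (2016).

## Supporting Information

Throughout, $k(z)=\sigma'(z)=\sigma(z)\sigma(-z)$. The norm $\|w\|_{C^j}$ is the largest supremum norm of a partial derivative of $w$ of order at most $j$.

### S1 Two lemmas

**LEMMA 1**—Under A1, $E_\theta\|\hat Q-Q_\theta\|_*^2\le C/n$ for all $\theta\in\Theta$.

*Proof.* Since $m>d+(d+1)/2$ and $d>d/2$, Sobolev's embedding gives $\|w\|_{C^d}\lesssim\|w\|_m$ on $\mathbb R^{d+1}$ and $\|\phi\|_\infty\lesssim\|\phi\|_d$ on $\mathbb R^d$. Thus $\|\cdot\|_*$ and $\|\cdot\|_\circ$ are norms of bounded functionals on separable Hilbert spaces. Unit masses have bounded norm and depend continuously on their location. In particular, variances of independent summands add in both norms.

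By A1, $\mathrm{Leb}|_B$ has a density $p_B\le1/\rho$ with respect to the law of $x$. For the trial weights $p_B(x_i)/n$, the weighted empirical measure has mean $\mathrm{Leb}|_B$, and both terms of $J$ have expectation $O(1/n)$. The minimizer therefore satisfies $EJ(v)\le C/n$.

Condition on $x_1,\dots,x_n$. The conditional variance of $\hat Q$ is at most $C\sum v_i^2$. Its conditional bias, applied to a test function $w$, is $\sum v_i\phi_w(x_i)-\int_B\phi_w$, where

$$\phi_w(x)=\int\{w\,\sigma(L)\}(x,x^T\beta+e)f(e)\,de.$$

Every derivative of $\sigma$ is bounded, so $\phi_w\in C_c^\infty(B)$ and $\|\phi_w\|_d\lesssim\|w\|_{C^d}\lesssim\|w\|_m$. The squared bias and the variance therefore sum to at most $CJ(v)$. Taking expectations finishes the proof. ∎

**LEMMA 2**—Let $\Omega\subset\mathbb R^{d+1}$ be bounded and open. Let $Z(z)=\sum_{l=1}^5c_l\exp(\xi_l^Tz)$, with arbitrary real $c_l$ and real vectors $\xi_l$ satisfying $\|\xi_l\|\le M$. Put

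$$[Z]=\max\{|\partial^\alpha Z(0)|:\alpha\in\{0,\dots,4\}^{d+1}\}.$$

Then $\|Z\|_{C^j(\Omega)}\le C_j[Z]$ for every $j$. If $0\le\psi\le K$ and $\int_\Omega\psi\ge1/2$, then $\int_\Omega Z^2\psi\ge c[Z]^2$. The constants depend only on $d,M,\Omega,j$ and $K$.

*Proof.* In each coordinate $i$, the function $Z$ solves $\prod_l(\partial_i-\xi_{li})Z=0$. This is a monic equation of order five with bounded constant coefficients. Hence the vector $W=(\partial^\alpha Z)_{\alpha\in\{0,\dots,4\}^{d+1}}$ satisfies $\partial_iW=A_iW$ for bounded constant matrices $A_i$. It follows that $|\partial^\alpha Z(0)|\le C^{|\alpha|}[Z]$ for every $\alpha$. Taylor's series gives the first claim. It also shows that the functions with $[Z]=1$ are uniformly bounded on compact subsets of $\mathbb C^{d+1}$.

Suppose the second claim fails. Then there are $Z_l$ and $\psi_l$ with $[Z_l]=1$ and $\int_\Omega Z_l^2\psi_l\to0$. By Montel's theorem, a subsequence of $Z_l$ converges locally uniformly, with all derivatives, to an entire function $Z_\infty$ with $[Z_\infty]=1$.

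The real zero set of $Z_\infty$ has measure zero. So for some $\epsilon>0$, the set $\{|Z_\infty|<\epsilon\}\cap\Omega$ has measure at most $1/(4K)$. Then $\int_\Omega Z_\infty^2\psi_l\ge\epsilon^2/4$ for all $l$, which contradicts the uniform convergence. ∎

### S2 Proof of Proposition 1

Both $\Delta$ and $s$ are bounded, so all the claims hold if $\Delta\le C_0\eta$. Assume that $\Delta>C_0\eta$, where $C_0$ is a constant chosen in Step 2.

Choose a unit vector $u$ such that

$$t:=u^T(\beta-\bar\beta)\ge\Delta/\sqrt2,\qquad |u^Tg|\ge s/\sqrt2.$$

If $g\ne0$, bisect the angle between $\beta-\bar\beta$ and whichever of $\pm g$ makes an angle of at most $\pi/2$ with it. If $g=0$, take the direction of $\beta-\bar\beta$.

Let $\partial_u$ denote differentiation in $x$ along $u$, and define

$$D=\partial_u+(u^T\beta)\partial_y,\qquad \bar D=\partial_u+(u^T\bar\beta)\partial_y=D-t\partial_y.$$

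Let $L$ and $\bar L$ be the two indices. Their derivatives

$$b_1=DL,\qquad b_2=\bar DL,\qquad \bar b_1=D\bar L,\qquad \bar b_2=\bar D\bar L$$

are constants. With $\bar g=g(\bar\theta)$, they satisfy $b_1=u^Tg$, $\bar b_2=u^T\bar g$ and $b_1-b_2=t\gamma_2$. Put $\lambda=b_1b_2$, $\bar\lambda=\bar b_1\bar b_2$, and

$$G=\log\frac{\sigma(L)}{\sigma(\bar L)},\qquad P=\bar DG=b_2\sigma(-L)-\bar b_2\sigma(-\bar L),\qquad N=DP=\bar\lambda k(\bar L)-\lambda k(L).$$

Fix a nonnegative $\chi\in C_c^\infty(B)$ with integral one. Fix a nonnegative $h\in C_c^\infty(\mathbb R)$ such that $h\ge1$ and $h'\ge1$ on $[-M,M]$, and $h'\ge-1/2$ everywhere. Let $[-R,R]$ contain the support of $h$, and put

$$\Omega=B\times(-R-M-1,\ R+M+1).$$

On $\Omega$ both indices are bounded. Hence $\sigma(\pm L)$, $\sigma(\pm\bar L)$ and their reciprocals are bounded there in each fixed $C^j$ norm. Finally, write

$$\langle w\rangle=\iint w(x,y)f(y-x^T\beta)\,dx\,dy.$$

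**Step 1: eliminating the densities.** Removing functions of linear forms by differentiation is a classical device in characterization problems (Kagan et al., 1973). We use it in weak form, so that $f$ is never differentiated.

For $w\in C_c^\infty(\Omega)$, the substitution $e=y-x^T\beta$ turns $D$ into $\partial_u$. Thus $\langle Dw\rangle=0$. In the same way, $\iint(\bar Dw)\bar f(y-x^T\bar\beta)\,dx\,dy=0$.

Take the test function $\varphi=\bar D(we^{-G})/\sigma(\bar L)$. Then $\int\varphi\,dQ_{\bar\theta}=0$, while

$$\int\varphi\,dQ_\theta=\langle\bar Dw-Pw\rangle=-\langle Pw+t\partial_yw\rangle.$$

Since $\|\varphi\|_m\lesssim\|w\|_{C^{m+1}}$, we obtain

$$|\langle Pw\rangle+t\langle\partial_yw\rangle|\lesssim\eta\|w\|_{C^{m+1}}. \tag{S.1}$$

Now replace $w$ by $Dw$. We have $\langle\partial_yDw\rangle=0$ and $\langle PDw\rangle=-\langle Nw\rangle$. Therefore

$$|\langle Nw\rangle|\lesssim\eta\|w\|_{C^{m+2}}. \tag{S.2}$$

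**Step 2: $P$ changes sign.** Let $w_\pm(x,y)=\chi(x)h\{\pm(y-x^T\beta)\}$. Because $f$ has mass at least $1/2$ on $[-M,M]$,

$$\tfrac12\le\langle w_\pm\rangle\le C,\qquad \pm\langle\partial_yw_\pm\rangle\ge\tfrac14.$$

If $C_0$ is large enough, (S.1) gives $\langle Pw_+\rangle\le-t/8$ and $\langle Pw_-\rangle\ge t/8$. Consequently the function

$$e\mapsto\int\chi(x)P(x,x^T\beta+e)\,dx$$

takes a value at most $-ct$ and a value at least $ct$ on $[-R,R]$. Together with the mean value theorem, this gives

$$\inf_\Omega P\le-ct,\qquad \sup_\Omega P\ge ct,\qquad \sup_\Omega|\partial_yP|\ge ct. \tag{S.3}$$

In particular $P$ has a zero in $\Omega$, which forces $|b_2|\asymp|\bar b_2|$. Also $|b_2|+|\bar b_2|\ge\sup_\Omega|P|\ge ct$. So $|b_2|\asymp|\bar b_2|\gtrsim t$.

So far we have used only the first property of $u$. Exchanging $\theta$ and $\bar\theta$ and replacing $u$ by $-u$ therefore gives $|b_1|\asymp|\bar b_1|\gtrsim t$. Since $|b_1-b_2|\le Mt$ and $|b_1|\asymp s$, we conclude that

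$$|b_1|\asymp|b_2|\asymp|\bar b_1|\asymp|\bar b_2|\asymp s\gtrsim t. \tag{S.4}$$

This proves the first inequality in (2.2). It also shows that $s\lesssim|\bar b_2|\le\|\bar g\|$. The assumption $\Delta>C_0\eta$ is symmetric in $\theta$ and $\bar\theta$, so the same reasoning gives $\|\bar g\|\lesssim s$.

**Step 3: from a weak bound to a uniform one.** Since $1/k(z)=2+e^z+e^{-z}$, the function

$$Z=\frac{N}{k(L)k(\bar L)}=\bar\lambda(2+e^L+e^{-L})-\lambda(2+e^{\bar L}+e^{-\bar L})$$

has the form required in Lemma 2. Apply (S.2) with $w=w_+Z/\{k(L)k(\bar L)\}$, and apply Lemma 2 with $\psi(x,y)=w_+(x,y)f(y-x^T\beta)$. This gives

$$[Z]^2\lesssim\langle w_+Z^2\rangle=\langle Nw\rangle\lesssim\eta[Z].$$

Hence $\|Z\|_{C^2(\Omega)}\lesssim[Z]\lesssim\eta$.

**Step 4: the cubic bound.** Put $\Lambda=\log k(L)-\log k(\bar L)$, so that $k(L)Z=\bar\lambda-\lambda e^\Lambda$. By Step 3, the first and second derivatives of $\lambda e^\Lambda$ are $O(\eta)$ on $\Omega$. We have

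$$\nabla\Lambda=e^{-\Lambda}\nabla e^\Lambda,\qquad \nabla^2\Lambda=e^{-\Lambda}\nabla^2e^\Lambda-\nabla\Lambda\,\nabla\Lambda^T.$$

Here $e^{-\Lambda}$ and $\nabla\Lambda$ are bounded, and $|\lambda|\asymp s^2$ by (S.4). Therefore

$$\sup_\Omega\big(\|\nabla\Lambda\|+\|\nabla^2\Lambda\|\big)\lesssim\zeta:=\eta/s^2. \tag{S.5}$$

The identity $\log k(z)=2\log\sigma(z)-z$ gives

$$\Lambda=2G-(L-\bar L). \tag{S.6}$$

Since $L-\bar L$ is affine, $\partial_yP=\tfrac12\partial_y\bar D\Lambda$. Now (S.3) and (S.5) give $ts^2\lesssim\eta$. As $\Delta\lesssim t\lesssim s$, this completes the proof of (2.2).

**Step 5: equal signs.** Suppose $\gamma_2\bar\gamma_2\ge0$, and put $\nu=|\gamma_2|+|\bar\gamma_2|=|\gamma_2+\bar\gamma_2|$. We have

$$\partial_yP=\bar b_2\bar\gamma_2k(\bar L)-b_2\gamma_2k(L),$$

so (S.3) and (S.4) imply

$$t\lesssim s\nu. \tag{S.7}$$

In particular $\nu>0$.

The function $\ell=\log k$ has $\ell'=1-2\sigma$ and $\ell''=-2k$, so $(\ell')^2-2\ell''=1$. Applying this identity at $L$ and at $\bar L$ and subtracting, we find

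$$\gamma_2^2-\bar\gamma_2^2=\partial_y\Lambda\cdot\partial_y\{\ell(L)+\ell(\bar L)\}-2\partial_y^2\Lambda.$$

By (S.5), $|\gamma_2-\bar\gamma_2|\lesssim\zeta/\nu$.

Let $T=\sigma(-L)/\sigma(-\bar L)$. By (S.6), $\log T=\{\Lambda-(L-\bar L)\}/2$. Since $\nu$ is bounded, it follows that $|\partial_y\log T|\lesssim\zeta/\nu$ on $\Omega$. Direct differentiation also gives

$$\nabla_x\log T+\beta\,\partial_y\log T=-\sigma(L)g+\sigma(\bar L)\{\bar g+\bar\gamma_2(\beta-\bar\beta)\}.$$

The right side is $O(s)$ by Step 2. The set $\Omega$ is bounded and convex, and $T$ is bounded on it. So the oscillation of $T$ on $\Omega$ is $O(s+\zeta/\nu)$.

On the other hand, $b_2T-\bar b_2=P/\sigma(-\bar L)$ has oscillation at least $ct$, by the first two parts of (S.3). Using (S.4) and (S.7), we get

$$t\lesssim s\Big(s+\frac\zeta\nu\Big)=s^2+\frac\eta{s\nu}\lesssim s^2+\frac\eta t.$$

Multiplying by $t$ and using $ts^2\lesssim\eta$ proves (2.3). ∎

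### S3 Proof of Proposition 2

**Membership in $\Theta(s)$.** The densities $f_+$ and $f_0$ are smooth, and they are log-concave because $\log\sigma$ is concave. They are the densities of $\nu^{-1}\operatorname{logit}V$, where $V$ is $\mathrm{Beta}(a,a+1)$ and $\mathrm{Beta}(a+1,a+1)$ respectively.

Their means are $-\nu$ and $0$. Their variances are $a\{S(a)+S(a+1)\}$ and $2aS(a+1)$, where $S(a)=\sum_{j\ge0}(a+j)^{-2}$. Since $a\ge1$,

$$1/a\le S(a)\le2/a,\qquad 1/(a+1)\le S(a+1)\le1/a.$$

So both variances lie in $[1,3]$, and both second moments are at most $4$. By Markov's inequality, each density has mass at least $5/9$ on $[-M,M]$.

A log-concave density on the line is bounded by the reciprocal of its standard deviation. Its fourth central moment is at most a universal multiple of its squared variance (Lovász & Vempala, 2007, Section 5). Thus the error densities are at most $1$, and their fourth moments are uniformly bounded.

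At all three points, $\|\beta\|\le1$ and $\|\gamma\|\le\sqrt3$. Finally, $\|g(\theta_\pm)\|=s(1+1/\kappa)$ and $\|g(\theta_0)\|=s$.

**First-order agreement.** Let $q_+,q_0,q_-$ be the three subdensities. Then $q_-(x,y)=q_+(x,-y)$, and

$$\log q_+=\text{const}+\frac{s(\kappa+1)}{2\kappa}x-\log\mathrm{ch}(\nu y+sx)-\kappa\log\mathrm{ch}(\nu y-sx/\kappa).$$

We have $\sigma(\alpha_0)=a/\kappa=\mathrm B(a+1,a+1)/\mathrm B(a,a+1)$ and $\sigma(-\alpha_0)=(\kappa+1)/(2\kappa)$. Hence, for each $j\in\{+,0,-\}$ and every $y$,

$$q_j(0,y)=\sigma(\alpha_0)f_0(y),\qquad \partial_x\log q_j(0,y)=s\,\sigma(-\alpha_0).$$

**Second derivatives.** Since $(\log\mathrm{ch})''=k$ and $k$ is even,

$$\partial_x^2\log q_\pm=-s^2\{k(\nu y\pm sx)+\kappa^{-1}k(\nu y\mp sx/\kappa)\},\qquad \partial_x^2\log q_0=-s^2k(\alpha_0+sx).$$

The bound $|k'(z)|\le|z|/8$ gives $|k(z)-k(\bar z)|\le|z^2-\bar z^2|/16$. Also $|\alpha_0|\le\nu^2$ and $\kappa^{-1}\le\nu^2$. Subtracting the second derivatives and integrating twice from $x=0$, we obtain

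$$|\log(q_+/q_-)|\lesssim s^3\nu|x|^3|y|,$$

$$|\log(q_+/q_0)|\lesssim s^2\nu(s+\nu)(1+|x|)^3(1+y^2).$$

**Hellinger distances.** Put $I_j(x)=\int(\sqrt{q_+}-\sqrt{q_j})^2dy$. We use the inequalities

$$(\sqrt p-\sqrt{\bar p})^2\le(p+\bar p)\log^2(p/\bar p),\qquad \int y^4q_j\,dy\lesssim1+x^4.$$

They give

$$I_-(x)\lesssim(s^3\nu)^2(1+|x|)^{10},\qquad I_0(x)\lesssim\{s^2\nu(s+\nu)\}^2(1+|x|)^{10}.$$

It remains to treat the event $\delta=0$. Let $\pi_j(x)=\int q_j\,dy$. By reflection, $\pi_+=\pi_-$, so this event contributes nothing to $H(\theta_+,\theta_-)$. For the other pair, the Cauchy–Schwarz inequality gives $(\pi_+-\pi_0)^2\le4I_0$. Since $\pi_0=\sigma(\alpha_0+sx)$,

$$\big(\sqrt{1-\pi_+}-\sqrt{1-\pi_0}\big)^2\le\frac{4I_0(x)}{1-\pi_0(x)}\le8e^{|x|}I_0(x).$$

Integrating over $x$ and using A2 proves both bounds. ∎

### S4 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Put $\eta=\|Q_{\hat\theta}-Q_\theta\|_*$. By (2.4),

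$$\eta\le2\|\hat Q-Q_\theta\|_*+n^{-1/2},$$

so Lemma 1 gives $E\eta\lesssim n^{-1/2}$. Taking expectations in the first two inequalities of (2.2) proves (a). The same argument applies to $\hat\beta^+$ on $\Theta^+$.

In cases (b) and (c), the true and fitted values of $\gamma_2$ have a nonnegative product. Thus (2.3) and Jensen's inequality give the additional bound $Cn^{-1/4}$. ∎

*Proof of Theorem 2.* We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If $\sqrt nH(\theta,\bar\theta)\le1/4$, then the laws of the two samples are within $1/4$ in total variation. Every estimator then has risk at least $\tfrac38\|\beta-\bar\beta\|$ at one of the two points. Let $\epsilon_0>0$ be a sufficiently small constant.

First take standard normal errors, the index $sx^{(1)}$, and first slopes $0$ and $\epsilon_0n^{-1/2}$, with all other slopes zero. Both points lie in $\Theta(s)\cap\Theta^0$, and $nH^2\le\epsilon_0^2E(x^{(1)})^2/4$. This gives the lower bound $cn^{-1/2}$ in both problems and settles the case $s=0$.

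For $s>0$, apply Proposition 2 to $(\theta_+,\theta_-)$ with

$$\nu=\epsilon_0\min\{1,\ n^{-1/2}s^{-3}\}.$$

Then $\sqrt nH\le1/4$, and the slopes differ by $2t\asymp s\nu\asymp\min\{s,n^{-1/2}s^{-2}\}$.

For $\Theta^+$, apply Proposition 2 to $(\theta_+,\theta_0)$ with

$$\nu=\epsilon_0\min\{1,\ n^{-1/2}s^{-3},\ n^{-1/4}s^{-1}\}. \tag{S.8}$$

Again $\sqrt nH\le1/4$, and the slopes differ by $t\asymp\min\{s,n^{-1/2}s^{-2},n^{-1/4}\}$.

Combining each of these bounds with $cn^{-1/2}$ proves the theorem. All the error densities used are smooth and log-concave with variance in $[1,3]$. ∎

*Proof of Corollary 1.* On $\Theta(s)$ we have $r_n(\|g\|)\le2r_n(s)$ and $r_n^+(\|g\|)\le2r_n^+(s)$. So Theorems 1 and 2 match. For the global rates, note that $r_n\le2n^{-1/6}$ and $r_n^+\le n^{-1/4}$ everywhere, and take $s=n^{-1/6}$ in Theorem 2. ∎

### S5 Proof of Theorem 3

(a) By construction $\|\check\beta-\hat\beta\|\le n^{-1/5}$, so the risk bound follows from Theorem 1(a). Along the stated sequences, Theorem 1(c) gives $\|\tilde\beta-\hat\beta\|=O_p(n^{-1/4})=o_p(n^{-1/5})$.

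(b) For sufficiency, select the coordinates at which $\hat\beta$, or $\hat\beta^+$ on $\Theta^+$, exceeds $\mu_n/2$ in magnitude. Theorem 1 and Markov's inequality give the claim.

For necessity on $\Theta$, suppose that $n^{1/6}\mu_n$ is bounded along a subsequence. For large $n$ in that subsequence, take $\theta_\pm$ with $\nu=1$ and $s=3\mu_n/2$, so that $2t=\mu_n$. Replace $y$ by $y+tx^{(1)}$ in both models. This is an invertible transformation of the observations. It produces two points of $\Theta$ with first slopes $\mu_n$ and $0$, and with $H\lesssim\mu_n^3=O(n^{-1/2})$.

For necessity on $\Theta^+$, suppose that $n^{1/4}\mu_n$ is bounded along a subsequence. Take $\theta_+$ and $\theta_0$ with $s=\nu=(3\mu_n)^{1/2}$. Their first slopes are $t\ge\mu_n$ and $0$, and $H\lesssim\mu_n^2=O(n^{-1/2})$.

In both cases the two points have different sets $\mathcal A$. The two error probabilities of any rule sum to at least $\tfrac12(1-H^2/2)^{2n}$, which stays bounded away from zero along the subsequence.

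(c) By Lemma 1, there is a constant $C_1$ such that, for every $\theta\in\Theta$, the event $\|\hat Q-Q_\theta\|_*\le C_1n^{-1/2}$ has probability at least $0.9$. Take the set of slopes of all $\bar\theta\in\Theta$ with $\|\hat Q-Q_{\bar\theta}\|_*\le C_1n^{-1/2}$. On that event the set contains $\beta$, and every such $\bar\theta$ satisfies $\|Q_\theta-Q_{\bar\theta}\|_*\le2C_1n^{-1/2}$. Proposition 1 then gives both diameter bounds.

For the converse, take $\theta_+$ and $\theta_0$ with $s=n^{-1/6}$ and $\nu$ as in (S.8). Their slopes are at least $cn^{-1/4}$ apart, and their sample laws are within $1/4$ in total variation. Under $\theta_0$, the confidence set therefore contains both slopes with probability at least $0.9+(0.9-0.25)-1>1/2$. ∎

## References

Bücker M. The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. 2026; arXiv:2610.14695.

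Heinrich P, Kahn J. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist. 2018; 46:2844–2870.

Hirshberg DA, Maleki A, Zubizarreta JR. Minimax linear estimation of the retargeted mean. 2019; arXiv:1901.10296.

Honoré BE, Hu L. Selection without exclusion. Econometrica. 2020; 88:1007–1029.

Kagan AM, Linnik YV, Rao CR. Characterization problems in mathematical statistics. New York: Wiley; 1973.

Kim D, Lee YJ. Point-identifying semiparametric sample selection models with no excluded variable. 2025; arXiv:2502.05353.

Lee LF, Chesher A. Specification testing when score test statistics are identically zero. J. Econometrics. 1986; 31:121–149.

Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms. 2007; 30:307–358.

Miao W, Ding P, Geng Z. Identifiability of normal and normal mixture models with nonignorable missing data. J. Amer. Statist. Assoc. 2016; 111:1673–1683.

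Müller UU, Schick A. Efficiency transfer for regression models with responses missing at random. Bernoulli. 2017; 23:2693–2719.

Rotnitzky A, Cox DR, Bottai M, Robins J. Likelihood-based inference with singular information matrix. Bernoulli. 2000; 6:243–284.

Song Z. Minimax slope estimation and support recovery under weak Gaussian selection. 2026; arXiv:2610.24749.

Tang ML, Tang N, Zhao P, Zhu H. Efficient robust estimation for linear models with missing response at random. Scand. J. Stat. 2018; 45:366–381.

Tsybakov AB. Introduction to nonparametric estimation. New York: Springer; 2009.

Wang S, Shao J, Kim JK. An instrumental variable approach for identification and estimation with nonignorable nonresponse. Statist. Sinica. 2014; 24:1097–1116.

Zou H, Yuan M. Composite quantile regression and the oracle model selection theory. Ann. Statist. 2008; 36:1108–1126.
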